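# CONVERGENCE AND MINIMAL COMBINATORY COMPLEXITY OF ONE-POINT ITERATIONS OF MAXIMAL ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-point iteration of order $n$ for $N$ equations combines $d_{N,n}=N\binom{N+n-1}{n-1}$ function and derivative values at each step. We study the cost of doing so by real straight-line programs which work for all values of the higher derivatives. For all $N\ge1$ and $n\ge3$ the minimal cost is $\Theta(d_{N,n})$, which disproves a conjecture of Traub and Woźniakowski. For $N\to\infty$ and $3\le n=o(N)$ it is $(\frac53+o(1))\,d_{N,n}$. This is less than the cost of evaluating the Taylor polynomial once by Horner's rule.

Linear cost is attained by a truncated interpolatory-Newton iteration. In a Banach space, under a derivative bound of Smale's type with constant $K$, its guaranteed radius of convergence is at least $1/(6K)$ for every $n$ and tends to $(5-\sqrt{17})/(4K)$ as $n\to\infty$.

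## 1. INTRODUCTION

Traub and Woźniakowski [77] introduced the interpolatory-Newton iteration $\mathrm{IN}_n$, which applies $\lceil\lg n\rceil$ Newton steps to the Taylor polynomial of degree $n-1$ of an operator $F$. (Throughout, $\lg=\log_2$.) They proved that it has order $n$. For analytic operators with growth constant $K$ they obtained radii of convergence increasing to about $0.12/K$. They then asked for an *optimal algorithm*, which requires knowing the least number $d_n^*(N)$ of arithmetic operations in a step of order $n$. For $n\ge3$ their bounds are

$$
d_{N,n}\ \lesssim\ d_n^*(N)\ \lesssim\ N\lg n\cdot d_{N,n}, \tag{1.1}
$$

and their Conjecture 5.1 asserts that the upper bound is the true order of magnitude.

For $N=1$ the bound $O(n\lg n)$ was also obtained by Brent and Kung [78]. Recent work, such as the proof of the Kung–Traub conjecture by Colbrook [26], bounds the order obtainable from given evaluations and does not concern the cost of combining them. We know of no earlier result which closes the gap in (1.1).

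We close it for straight-line programs that work for all values of the higher derivatives (Definition 4.1). We prove

$$
d_n^*(N)=\Theta(d_{N,n})\quad(N\ge1,\ n\ge3),\qquad
d_n^*(N)\sim\tfrac53\,d_{N,n}\quad(N\to\infty,\ 3\le n=o(N)).
$$

The constant should be compared with those known for polynomial evaluation. Exact evaluation takes two operations per coefficient (Pan [66]). With free preprocessing of the coefficients the constant is $3/2$, by results of Motzkin and Belaga; see Bürgisser, Clausen and Shokrollahi [97] and, for recent work, Ahle and Knudsen [26]. An iteration receives new coefficients at each step and so has no free preprocessing. It may, however, commit an error of order $n$. Approximate algorithms are known to save half of the multiplications (Bini [84]; compare the inner product identity of Winograd [68]). Our question concerns the total number of operations, additions included.

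Section 2 defines the truncated iteration and Section 3 proves its convergence. Section 4 contains the model of computation and the upper bounds. Section 5 proves that $5/3$ is optimal. It also shows that, under the equal cost assumption, Newton iteration is optimal for every $N\ge2$ as soon as evaluating $F$ costs one operation. Section 6 treats a problem for which a high order is best.

## 2. THE TRUNCATED ITERATION $\mathrm{TN}_n$

Let $F$ act between real or complex Banach spaces and have a simple zero $\alpha$. For the current approximation $x$ put

$$
w_m(z)=\sum_{j=0}^{m-1}\frac1{j!}F^{(j)}(x)(z-x)^j .
$$

Let $n\ge2$, $k=\lceil\lg n\rceil$ and $m_j=\min(n,\,2^j+k)$. The iteration $\mathrm{TN}_n$ takes $x$ to $z_k$, where

$$
z_0=x,\qquad z_j=z_{j-1}-w_{m_j}'(z_{j-1})^{-1}w_{m_j}(z_{j-1}),\quad j=1,\dots,k. \tag{2.1}
$$

Taking $m_j=n$ for all $j$ gives $\mathrm{IN}_n$. In both cases $z_1$ is the Newton step for $F$. Letting the precision double along a Newton process is a standard device for power series; see Brent and Kung [78]. The extra term $k$ in $m_j$ preserves the radius of convergence.

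We assume that $F$ is $n$ times continuously differentiable on $J=\{x:\|x-\alpha\|\le\Gamma\}$ and that, for some $K>0$ with $K\Gamma<1$,

$$
\frac{\|F'(\alpha)^{-1}F^{(j)}(x)\|}{j!}\le\frac{K^{j-1}}{(1-K\|x-\alpha\|)^{j+1}},\qquad x\in J,\quad 2\le j\le n. \tag{2.2}
$$

Every $C^n$ operator satisfies (2.2) near a simple zero for some $K$. By summing the Taylor series, (2.2) also follows from the hypothesis of Theorem 3.2 in Traub and Woźniakowski [77]: $F$ is analytic for $\|x-\alpha\|<1/K$ and $\|F'(\alpha)^{-1}F^{(j)}(\alpha)\|/j!\le K^{j-1}$ for all $j\ge2$.

The iteration is invariant under replacing $F$ by $y\mapsto KF'(\alpha)^{-1}F(\alpha+y/K)$. In the next lemma and in the proof of Theorem 3.1 we therefore take $\alpha=0$, $K=1$ and $F'(0)=I$.

**Lemma 2.1.** *Assume (2.2). Let $2\le m\le n$, $\|x\|\le r\le\Gamma$ and $\|z\|\le s\le r$. Put*

$$
q=\frac{r+s}{1-r},\qquad \beta_0=\frac{q^m}{1-r},\qquad \beta_1=\frac{mq^{m-1}}{(1-r)^2},\qquad b=2-\frac1{(1-s)^2}-\beta_1 .
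$$

*If $b>0$, then $w_m'(z)$ is invertible and*

$$
\|z-w_m'(z)^{-1}w_m(z)\|\le\Psi_m(r,s):=\frac1b\left(\frac{s^2}{(1-s)^2}+\beta_0+s\beta_1\right). \tag{2.3}
$$

*Proof.* Integrating (2.2) with $j=2$ gives

$$
\|F'(z)-I\|\le\frac1{(1-s)^2}-1,\qquad
\|F'(z)z-F(z)\|\le\int_0^1\frac{2\tau s^2\,d\tau}{(1-\tau s)^3}=\frac{s^2}{(1-s)^2}.
$$

The segment from $x$ to $z$ lies in the ball of radius $r$. Taylor's formula therefore gives $\|F(z)-w_m(z)\|\le\beta_0$ and $\|F'(z)-w_m'(z)\|\le\beta_1$. Thus $\|w_m'(z)-I\|\le1-b$, and the inverse exists with norm at most $1/b$. The vector in (2.3) equals $w_m'(z)^{-1}(w_m'(z)z-w_m(z))$, which gives the bound. ∎

At $z=x$ both Taylor remainders vanish. The same argument then gives

$$
\|z_1\|\le\nu(r):=\frac{r^2}{1-4r+2r^2}<r\qquad\text{for }0<r<\rho^*:=\frac{5-\sqrt{17}}4=0.219\ldots \tag{2.4}
$$

This is the known radius for Newton iteration; see Wang [00].

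## 3. CONVERGENCE OF THE TRUNCATED ITERATION

Sharp radii are known for some individual iterations of low order; see, for example, Huang [15]. Here we need bounds that are uniform in the order. Let $e_i=\|x_i-\alpha\|$.

**Theorem 3.1.** *The following statements hold for both $\mathrm{TN}_n$ and $\mathrm{IN}_n$.*

*(i) Let $n\ge2$. If (2.2) holds with $K\Gamma\le1/6$ and $x_0\in J$, then all iterates are defined and*

$$
e_{i+1}\le\tfrac34e_i,\qquad Ke_{i+1}\le C_n(Ke_i)^n, \tag{3.1}
$$

*where $C_n$ depends only on $n$.*

*(ii) Let $0<\rho<\rho^*$. For all $n\ge n_0(\rho)$ the same is true when $K\Gamma\le\rho$, with $\frac34$ replaced by $\nu(\rho)/\rho<1$ and with $C_n$ depending also on $\rho$.*

*(iii) Let $\rho>\rho^*$. There are a polynomial operator on a three-dimensional space, satisfying (2.2) for all $n$ with $K\Gamma<\rho$, and a point of $J$ from which the iteration fails to converge to $\alpha$ for all large $n$.*

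*Proof.* Let $\rho<\rho^*$, $\sigma=\nu(\rho)$ and $\|x\|=\tau\rho$ with $\tau\le1$. Directly from the definitions,

$$
\nu(\tau\rho)\le\tau\sigma,\qquad \Psi_m(\tau\rho,\tau\sigma)\le\tau\Psi_m(\rho,\sigma),
$$

provided $b>0$ at $(\rho,\sigma)$. Hence $\|z_1\|\le\tau\sigma$. This bound passes from $z_{j-1}$ to $z_j$ whenever $\Psi_{m_j}(\rho,\sigma)\le\sigma$.

For $\rho=1/6$ we have $\sigma=1/14$ and $q=2/7$. The values in Lemma 2.1 satisfy

| | $\beta_0$ | $\beta_1$ | $b$ | $\Psi_m(\rho,\sigma)$ |
|---|---|---|---|---|
| $m=3$ | $<0.028$ | $<0.353$ | $>0.487$ | $<1/8$ |
| $m\ge4$ | $<0.008$ | $<0.135$ | $>0.7$ | $<0.035$ |

If $n\ge4$, then $m_j\ge4$ for $j\ge2$, so $\|z_k\|\le\tau/14$. If $n=3$, then $k=2$ and $\|z_2\|\le\tau/8$. If $n=2$, then $k=1$. This proves the first inequality of (3.1).

For any $\rho<\rho^*$ we have $q<2\rho/(1-\rho)<1$. As $m\to\infty$, therefore, $b$ has a positive limit and $\Psi_m(\rho,\sigma)\to\nu(\sigma)<\sigma$. Since every $m_j$ is at least $k$, the contraction in (ii) follows.

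In both cases the denominators $b$ are bounded away from zero. With $r=\|x\|$, (2.3) gives

$$
\|z_j\|\le C(\|z_{j-1}\|^2+r^{m_j}),
$$

where $C$ depends only on $n$ and $\rho$. As $m_j\ge\min(n,2^j)$, induction yields $\|z_j\|=O(r^{\min(n,2^j)})$. For $j=k$ this is the second inequality of (3.1).

We turn to (iii). The equation $\sum_{l\ge2}(2l-1)r^{l-1}=1$ has the root $\rho^*$. We can therefore choose $L\ge2$ so large that the positive root $r\le1/3$ of

$$
\sum_{l=2}^L(2l-1)r^{l-1}=1 \tag{3.2}
$$

is less than $\rho$. On $\mathbb R^3$ with the $\ell_1$ norm and unit vectors $\mathbf u_i$, $i\in\mathbb Z/3$, define

$$
F(y)=y+\sum_{l=2}^L\sum_i\left(y_i^l-l\,y_i^{l-1}y_{i+1}\right)\mathbf u_{i+1}.
$$

The multilinear map $F^{(l)}(0)/l!$ sends each tuple of the $\mathbf u_i$ to zero or to some $\pm\mathbf u_j$. Its norm is thus at most one, and (2.2) holds with $K=1$ and $\Gamma=r$.

At $y=r\mathbf u_i$ we have $\|F'(y)-I\|\le\sum_l lr^{l-1}<1$ and

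$$
F'(y)y-F(y)=\sum_l(l-1)r^l\,\mathbf u_{i+1},\qquad F'(y)\mathbf u_{i+1}=\Big(1-\sum_l lr^{l-1}\Big)\mathbf u_{i+1}.
$$

By (3.2), a Newton step takes $r\mathbf u_i$ to $r\mathbf u_{i+1}$. When $k>L$, every $w_{m_j}$ equals $F$, so the iterates never leave these three points. ∎

## 4. COMBINATORY COMPLEXITY OF ONE-POINT ITERATIONS

From now on $F$ acts in $\mathbb R^N$. The standard information $\mathfrak N_n$ consists of the $d_{N,n}$ numbers $a_{i\mu}=\partial^\mu F_i(x)$ with $|\mu|<n$.

A *program* is a straight-line program whose inputs are $x$ and $\mathfrak N_n$ and which has $N$ outputs. Each addition, subtraction, multiplication or division costs one. Real constants and changes of sign are free, and arithmetic is exact.

Write $F'(x)=A$ and $F(x)=-tAh$, and let $a$ denote the derivatives of orders $2,\dots,n-1$. For nonsingular $A$ and small $t$, the polynomial $w_n$ has a unique zero $\alpha(t)=x+th+O(t^2)$ near $x$.

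**Definition 4.1.** Let $2\le p\le n$. A program has *order at least $p$* if the following holds for every $a$ and almost every $(x,A,h)$: it does not divide by zero for small $t\ne0$, and its output is $\alpha(t)+O(t^p)$. We write $d_n^*(N)$ for the least cost of a program of order $n$ using $\mathfrak N_n$.

**Remark 4.1.** An estimate $e_{i+1}\le Ce_i^p$ with $C$ locally uniform in $F$ implies the accuracy required here. The error is a Laurent series in $t$, so only integer $p$ need be considered. The definition tolerates exceptional events such as a zero pivot. It excludes a program that breaks down identically because a higher derivative takes a particular value. Our lower bounds are not claimed for programs that branch on the higher derivatives.

We shall repeatedly use the simplest form of the substitution method (Pan [66]). If an operand becomes zero and is not a divisor, its instruction returns zero or plus or minus the other operand. That instruction can be deleted.

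**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $N\ge1$ and $n\ge3$,*

$$
d_2^*(N)+d_{N,n}-d_{N,2}\ \le\ d_n^*(N)\ \le\ C\,d_{N,n}. \tag{4.1}
$$

*The upper bound is attained by $\mathrm{TN}_n$. The lower bound is at least $d_{N,n}/3$.*

*Proof.* First divide each $a_{i\mu}$ by $\mu!$. A component of $w_m$ has $d_{N,m}/N$ coefficients, and the nested Horner rule evaluates it with fewer than two operations per coefficient. By Baur and Strassen [83], a function computed in $S$ operations can be computed together with its gradient in $O(S)$ operations. So $w_m(z)$ and $w_m'(z)$ together cost $O(d_{N,m})$.

With Gaussian elimination, (2.1) therefore costs $O(\sum_jd_{N,m_j}+kN^3)$. The ratio $d_{N,m}/m$ is nondecreasing in $m$, whence

$$
\sum_jd_{N,m_j}\le\frac{2^{k+1}+k^2}{n}\,d_{N,n}=O(d_{N,n}),\qquad d_{N,n}\ge\frac n3\,d_{N,3}\ge\frac{kN^3}6 .
$$

The matrices in (2.1) tend to $A$ as $t\to0$, so for almost every $A$ no pivot vanishes. Theorem 3.1, applied to the polynomial $w_n$, gives order $n$.

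For the lower bound, take a program of order $n$ and set the higher derivatives to zero one at a time. If $a_{i\mu}$ is the only nonzero one, then

$$
\alpha(t)=x+th-t^{|\mu|}a_{i\mu}\frac{h^\mu}{\mu!}A^{-1}\mathbf u_i+O(t^{|\mu|+1}).
$$

Since $|\mu|<n$, the output at each stage depends on every remaining $a_{i\mu}$. That variable is not itself an output, so it is an operand. By Definition 4.1 it is not a divisor. Setting it to zero therefore deletes an instruction.

After $d_{N,n}-d_{N,2}$ deletions we have a program of order two using $\mathfrak N_2$. Finally, $d_{N,2}\le\frac23d_{N,n}$ for $n\ge3$. ∎

Thus Conjecture 5.1 of Traub and Woźniakowski [77] fails both for fixed $N$ as $n\to\infty$ and for fixed $n\ge3$ as $N\to\infty$. We do not address its separate assertion about $n=2$.

We next reduce the constant. The following scheme takes in three coefficients with five operations.

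**Lemma 4.1.** *Let the numbers $v_{rl}=\xi_r\eta_l\ne0$ and $V_{rl}=1/v_{rl}$ be given, for $1\le r\le R$ and $1\le l\le L$. There is a program with inputs $a_{rl}$ and cost at most $\frac53RL+R+4L$ with the following property. If $\sigma=\sum|a_{rl}v_{rl}|\le\frac12$, it does not divide by zero, and it returns $\sum a_{rl}v_{rl}$ with error at most $2\sigma^2$.*

*Proof.* Suppose first that $R=3$. Compute

$$
p_1=V_{31}+a_{31},\qquad
p_l=p_{l-1}\,\frac{V_{rl}+a_{rl}}{V_{r,l-1}-a_{r,l-1}}+a_{3l},\quad l=2,\dots,L, \tag{4.2}
$$

where $r=1$ for even $l$ and $r=2$ for odd $l$. Each step costs five operations.

For the analysis put $b_{rl}=a_{rl}v_{rl}$ and $\pi_l=p_lv_{3l}$. Because $V_{rl}/V_{r,l-1}=v_{3,l-1}/v_{3l}$, we obtain

$$
\pi_1=1+b_{31},\qquad \pi_l=\pi_{l-1}\,\frac{1+b_{rl}}{1-b_{r,l-1}}+b_{3l}.
$$

Exactly $3L-2$ of the $b_{rl}$ occur, each once. Thus $\pi_L$ is a power series in them with constant term one, whose linear part is their sum. Its coefficients are nonnegative. By induction they are at most those of $\prod(1-b_{rl})^{-1}$, and hence at most those of $(1-\sum b_{rl})^{-1}$. The terms of degree two or more therefore contribute at most $\sigma^2/(1-\sigma)\le2\sigma^2$.

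Form $p_Lv_{3L}-1$, add the two omitted products, and add the result to a running total. The whole cost is $5L+3$.

For general $R$, treat the rows in triples and evaluate the at most two remaining rows directly. The error bounds add up to at most $2\sigma^2$. ∎

The number of derivatives of the highest order $n-1$ is

$$
D=d_{N,n}-d_{N,n-1}=\frac{N}{N+n-1}\,d_{N,n}. \tag{4.3}
$$

**Theorem 4.2.** *For all $N\ge1$ and $n\ge3$, with absolute implied constants,*

$$
d_n^*(N)\le\left(\tfrac53+O(N^{-1/2})\right)D+O\!\left(d_{N,n-1}+N^{\lg7}\right).
$$

*Proof.* Almost every matrix can be inverted by a fixed program of cost $O(N^{\lg7})$ (Strassen [69]). Compute $F'(x)^{-1}$ and $\delta=-F'(x)^{-1}F(x)$. Let $y$ be the result of one step of $\mathrm{TN}_{n-1}$. For $n=3$ this is $x+\delta$, and otherwise it costs $O(d_{N,n-1})$.

Let $T$ be the homogeneous part of highest degree of the Taylor polynomial, so that

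$$
T(\delta)_i=\sum_{|\mu|=n-1}a_{i\mu}v_\mu,\qquad v_\mu=\delta^\mu/\mu! .
$$

The $v_\mu$ are nonzero for almost every $h$. They and their reciprocals cost $O(d_{N,n}/N)$ and serve all $N$ components.

Split the coordinates into $g=\lfloor\sqrt N\rfloor$ groups of nearly equal size. Classify the indices $\mu$ by their degrees in the groups. Suppose a class has positive degree in at least two groups. Write $\mu=(\mu',\mu'')$, where $\mu'$ is the part in one of them. The class is then a Cartesian product with both sides at least $g$, and $v_\mu=v_{\mu'}v_{\mu''}$. Lemma 4.1 treats it with at most $\frac53+\frac5g$ operations per coefficient.

The indices supported in a single group of size $N'$ form the fraction

$$
\prod_{j=0}^{n-2}\frac{N'+j}{N+j}\le\frac{N'(N'+1)}{N(N+1)}=O(1/N)
$$

of all indices. Over all groups the fraction is $O(N^{-1/2})$, and we evaluate these terms directly.

We thus obtain an approximation $\widetilde T$ to $T(\delta)$ in $(\frac53+O(N^{-1/2}))D$ operations. The next iterate is

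$$
x^+=y-F'(x)^{-1}\big(w_{n-1}(y)+\widetilde T\big), \tag{4.4}
$$

at a further cost of $O(d_{N,n-1})$.

It remains to check the order. Let $e=\|x-\alpha\|\to0$. We have $y-\alpha=O(e^{n-1})$ and $\delta=\alpha-x+O(e^2)$. By Lemma 4.1,

$$
\widetilde T=T(\delta)+O(e^{2n-2})=T(\alpha-x)+O(e^n).
$$

Moreover,

$$
w_{n-1}(\alpha)+T(\alpha-x)=w_n(\alpha)=O(e^n),\qquad w_{n-1}(y)-w_{n-1}(\alpha)=F'(x)(y-\alpha)+O(e^n).
$$

Substitution in (4.4) gives $x^+-\alpha=O(e^n)$, with a constant locally uniform in $F$. ∎

**Remark 4.2.** The scheme of Lemma 4.1 subtracts nearly equal numbers, and we make no claim of numerical stability for it. The radii of Theorem 3.1 are proved for (2.1) and are not claimed for (4.4).

## 5. OPTIMALITY THEOREMS

Separate counts of additions and multiplications, in the manner of Belaga and Motzkin, lead only to the constant $3/2$. The next lemma counts them jointly. In (4.2), each multiplication or division is adjacent to the entry of two coefficients. The proof shows, in effect, that it can never serve three.

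**Lemma 5.1.** *Let $c_1,\dots,c_D\in\mathbb R$ be linearly independent over $\mathbb Q$. Consider a program with inputs $a_1,\dots,a_D$, free constants from $\mathbb R(t)$ and one output $\Phi$. Suppose that, after any set $Z$ of inputs has been set to zero, no divisor is the zero function and*

$$
\Phi=\sum_{j\notin Z}c_ja_j+O(t)
$$

*as a Laurent series in $t$ over $\mathbb R(a)$. Then the program has at least $\frac53(D-1)$ instructions.*

*Proof.* We use induction on $D$, the case $D=1$ being trivial. Let $D\ge2$ and take a shortest such program, with $S$ instructions. Every result is used, and no instruction has two constant operands.

*Step 1: reduction.* Suppose $a_j$ is an operand of two instructions. Setting $a_j=0$ deletes both, and the induction hypothesis gives $S\ge2+\frac53(D-2)$, which suffices.

Suppose $a_j$ occurs in only one instruction, either as both operands or as a factor or numerator. Setting $a_j=0$ makes the result zero. This result is not the output, so a later instruction uses it, and again two instructions are deleted.

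No $a_j$ is a divisor. We may therefore assume that each $a_j$ is used exactly once, in an instruction

$$
y_j=\pm a_j\pm u_j,
$$

which we call its *entry*. Here $u_j$ is not an input $a_i$, since that would force $c_i=\pm c_j$. The program consists of $D$ entries, $M$ multiplicative instructions (products and quotients), and $P$ further additions or subtractions, which we call *plain*.

*Step 2: sensitivities.* For an instruction $g$, let $\lambda_g$ be the derivative of $\Phi$ with respect to a perturbation of its result. For one use $e$ of that result, let $\lambda_e$ be the derivative when only this use is perturbed. Put

$$
\omega_j=\partial\Phi/\partial a_j=c_j+O(t).
$$

Both $y_j$ and the use of $u_j$ in $y_j$ have sensitivity $\pm\omega_j$.

Call a series *flat* if it equals $c+O(t)$ for a nonzero real number $c$. Nontrivial rational combinations of the $\omega_j$ are flat, and so are quotients of flat series. Every derivative $\partial/\partial a_j$ of a flat series is $O(t)$.

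*Step 3: linear pieces.* Form a graph on the instructions by joining each plain instruction to those of its operands that are instructions. It has at most $2P$ edges and hence at least $S-2P=M+D-P$ components. Discard the component containing the output, and call the others *pieces*. Their number is

$$
Q\ge M+D-P-1. \tag{5.1}
$$

The *sources* of a piece are its entries and multiplicative instructions. Its earliest instruction is a source. Its *exits* are the uses of its results as operands of entries or of multiplicative instructions.

By following the plain instructions, the value at an exit $e$ is a constant plus $\sum_gm_{ge}\,g$, where $g$ runs over the sources and the $m_{ge}$ are integers. We have $m_{ge}=0$ unless the use $e$ comes after $g$. The chain rule gives

$$
\lambda_g=\sum_e m_{ge}\lambda_e\qquad\text{for each source }g. \tag{5.2}
$$

Give each multiplicative instruction three *ports*: its result and its two operands. The result port belongs to the component of the instruction. An operand port belongs to the component that produces the operand, and to none if the operand is a constant.

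Every piece has a port. Otherwise its sources would all be entries and its exits would all lead to entries. Then (5.2) would express some $\omega_j$ as an integer combination of other $\omega_i$, contradicting the independence of the $c_i$.

*Step 4: lone ports.* Call a port *lone* if it is the only port of a piece.

(a) *If the result port of $g$ is lone, then $\lambda_g$ is flat.* The exits of the piece lead to distinct entries, so (5.2) is an integer combination of distinct $\omega_i$. If all its coefficients vanished, we could replace $g$ by zero without changing the value at any exit. This would shorten the program. So the combination is nontrivial.

(b) *If an operand port $e$ with value $v$ is lone, then $\lambda_e$ is flat and $v$ is not.* All sources of the piece are entries; let $g=y_j$ be the last one. Equation (5.2) reads

$$
\pm\omega_j=m_{ge}\lambda_e+\text{an integer combination of the }\omega_i,\ i\ne j.
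$$

Hence $m_{ge}\ne0$ and $\lambda_e$ is flat. The other sources precede $y_j$ and do not depend on $a_j$. Thus $\partial v/\partial a_j=\pm m_{ge}$, which is not $O(t)$.

Now consider $g=uv$ or $g=u/v$. Up to sign, the sensitivity of its use of $u$ is $\lambda_gv$ or $\lambda_g/v$. If the ports of $g$ and $u$ are both lone, then (a) and (b) make $v$ flat. By (b), the port of $v$ is then not lone. So each multiplicative instruction has at most two lone ports.

*Step 5: counting.* Let $\ell\le2M$ be the number of lone ports. The other $Q-\ell$ pieces have at least two ports each. Therefore $\ell+2(Q-\ell)\le3M$, and so $2Q\le5M$. With (5.1) this gives $3M+2P\ge2D-2$. Consequently

$$
3S=3D+3M+3P\ge5D-2. \qquad∎
$$

**Theorem 5.1.** *For programs as in Definition 4.1 and $3\le n\le N$,*

$$
d_n^*(N)=\left(\frac53+O\Big(\frac nN+N^{-1/6}\Big)\right)d_{N,n},
$$

*with an absolute implied constant. In particular, (4.4) has asymptotically minimal cost when $N\to\infty$ and $3\le n=o(N)$.*

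*Proof.* The upper bound follows from Theorem 4.2 and (4.3), since $d_{N,n}\ge N^3/2$ and $3-\lg7>1/6$.

Take a program of order $n$ with output $\varphi$, and set the derivatives of orders $2,\dots,n-2$ to zero. Then

$$
\varphi=x+th-t^{n-1}A^{-1}T(h)+O(t^n). \tag{5.3}
$$

The Laurent coefficients of $\varphi$ are rational functions of the data. Since (5.3) holds almost everywhere, it holds as an identity of Laurent series. By Definition 4.1, this remains true, and no divisor vanishes identically, when any set $Z$ of the $D$ highest derivatives is set to zero.

There are finitely many sets $Z$. These properties therefore survive specializing $(x,A,h)$ to any point outside a proper algebraic subset. Choose such a point, and a vector $\theta$, so that the $2N$ coordinates of $h$ and $\theta$ are algebraically independent over $\mathbb Q$. With constants from $\mathbb R(t)$, a further $2N$ instructions compute

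$$
\Phi=-t^{1-n}\theta^{\mathsf T}A(\varphi-x-th)=\sum_i\sum_{|\mu|=n-1}\theta_i\frac{h^\mu}{\mu!}\,a_{i\mu}+O(t).
$$

The numbers $\theta_ih^\mu/\mu!$ are linearly independent over $\mathbb Q$. Lemma 5.1 gives

$$
d_n^*(N)\ge\tfrac53(D-1)-2N,
$$

and (4.3) completes the proof. ∎

**Remark 5.1.** For fixed $N$ and $n\to\infty$ we have determined the order of magnitude of $d_n^*(N)$, but not a leading constant.

We now include the cost of information. The *complexity index* of an iteration is the total cost of a step divided by the logarithm of its order. Let $c(F)$ be the cost of evaluating $F$. The *equal cost assumption* of Traub and Woźniakowski [77] states that $\mathfrak N_n$ costs $b_nc(F)$, where $b_n=\binom{N+n-1}{n-1}$.

No iteration using $\mathfrak N_n$ has order above $n$ (Traub and Woźniakowski [76]). If its order is $p<n$, setting the derivatives of orders $p$ and higher to zero gives a program of order $p$ which uses $\mathfrak N_p$ and costs no more. The minimal index is therefore the least of the numbers

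$$
z_n^*(F)=\frac{b_nc(F)+d_n^*(N)}{\lg n},\qquad n\ge2.
$$

**Theorem 5.2.** *Under the equal cost assumption, the following hold for programs as in Definition 4.1.*

*(i) If $N\to\infty$ and $3\le n=o(N)$, then*

$$
z_n^*(F)=\left(\frac{c(F)}N+\frac53+o(1)\right)\frac{d_{N,n}}{\lg n}.
$$

*(ii) If $N\ge2$ and $c(F)\ge1$, then $z_2^*(F)<z_n^*(F)$ for every $n\ge3$. Thus a cheapest program producing the Newton step, up to terms of second order, is optimal among one-point iterations.*

*Proof.* Part (i) follows from Theorem 5.1.

For (ii), Gaussian elimination gives $d_2^*(N)\le G:=\frac23N^3+\frac32N^2-\frac16N$. For $n\ge3$,

$$
b_n\ge\frac n3\,b_3\ge\frac{2n}3(N+1)>(N+1)\lg n.
$$

So $z_n^*-z_2^*$ increases with $c(F)$, and we may take $c(F)=1$. By (4.1),

$$
(z_n^*-z_2^*)\lg n\ \ge\ E_n:=(N+1)(b_n-N-\lg n)-(\lg n-1)G.
$$

Since $\lg3<1.585$,

$$
E_3>0.11N^3+0.1225N^2+0.0125N-0.585>0.
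$$

For $n\ge3$ we also have

$$
E_{n+1}-E_n\ge(N+1)\binom{N+2}3-\frac{N+1+G}2\ge\left(\frac23-\frac12\right)N(N+1)^2>0. \qquad∎
$$

**Remark 5.2.** The multivariate part of Theorem 5.3 in Traub and Woźniakowski [77] requires $c(F)\ge H_N$. Their threshold is about $1.1N$ with Gaussian elimination, and with Strassen's algorithm it becomes vacuous for large $N$. Part (ii) replaces it by $1$ in every dimension $N\ge2$.

## 6. THE BEST ORDER WHEN FUNCTION VALUES ARE EXPENSIVE

Fix $N$ and suppose that $\mathfrak N_n$ costs $c+c_1(b_n-1)$, where $c_1>0$ is fixed and $c=c(F)\to\infty$. Let $n^*$ minimize the complexity index. Theorem 6.1 of Traub and Woźniakowski [77] gives $n^*=c^{1/N+o(1)}$. Theorem 4.1 determines $n^*$ up to a constant factor.

**Theorem 6.1.** *For this cost of information and for programs as in Definition 4.1,*

$$
n^*=\Theta\big((c/\lg c)^{1/N}\big),
$$

*with constants depending only on $N$ and $c_1$.*

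*Proof.* By Theorem 4.1, the index to be minimized is $(c+g(n))/\lg n$ with $g(n)=\Theta(n^N)$. Write $n=n^*$. Comparison with $2n$ gives $c\le g(2n)\lg n$. Thus $c=O(n^N\lg n)$, and $n\to\infty$.

Choose a constant $q$ such that $m=\lceil n/q\rceil$ satisfies $g(m)\le g(n)/2$ for large $n$. Comparison with $m$ gives, for large $n$,

$$
c\lg q\ \ge\ g(n)\lg m-g(m)\lg n\ \ge\ \tfrac14\,g(n)\lg n .
$$

Hence $n^N\lg n=\Theta(c)$, which is the assertion. ∎
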